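# On detecting *weak* changes in the mean of an unknown CHARN model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider changes of order $n^{-1/2}$ in the mean of a CHARN model whose autoregression function, volatility function and noise density are all unknown. From the series and an upper bound on its order, we construct one process that is asymptotically equivalent to the efficient score process of the true model. The equivalence holds for every stationary ergodic model with volatility bounded away from zero and finite Fisher information. The two functions need only be measurable, and no moment or mixing-rate condition is imposed. Asymptotically, the resulting tests are as powerful as the best tests that know the model up to its intercept, whether the change locations are given or unknown.

**Running headline.** Adaptive change detection in CHARN models

## 1 Introduction

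A conditional heteroscedastic autoregressive nonlinear (CHARN) model is specified by an autoregression function $T$, a volatility function $V$ and a noise density $f$. In a series of length $n$, a change in its mean is *weak* when its size is of order $n^{-1/2}$. Such a change cannot be detected with certainty, and the chance of detecting it depends on how well the test uses $T$, $V$ and $f$. We ask how much power is lost when none of the three is known.

Ngatchou-Wandji and Ltaifa (2021) prove local asymptotic normality (LAN) for weak changes at given locations and deduce an optimal test. They take $f$ to be known and smooth, and $T$ and $V$ to be known or parametric. Unknown parameters are replaced by estimators based on $N(n)$ observations, where $n/N(n)\to0$. Salman, Ngatchou-Wandji and Khraibani (2024) pursue this likelihood-ratio approach for piecewise stationary CHARN models.

For general parametric models, optimal tests of parameter constancy are given by Andrews and Ploberger (1994) and Hjort and Koning (2002). Drost, Klaassen and Werker (1997) and Koul and Schick (1997) study adaptation to an unknown noise density in time series, and Lee (2009) obtains it for tests of parameter instability. In these works the dynamics have a parametric form. For nonparametric dynamics, Su and Xiao (2008) and Mohr and Neumeyer (2020) base tests on cumulated kernel residuals. They address general changes of the regression function under smoothness, moment and mixing-rate conditions, and do not seek the power envelope. Chen, Banerjee and Tarokh (2025) learn conditional scores of Markov kernels for a different problem, the sequential detection of a fixed change. To our knowledge, no test was known to attain the envelope with $T$, $V$ and $f$ all nonparametric, even for smooth and geometrically mixing models.

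We show that no power need be lost. The main result, Theorem 2, recovers the efficient score process from the observed series alone. Its assumptions are weaker than those under which Ngatchou-Wandji and Ltaifa treat a fully known model. Optimal tests follow for given locations, for unknown numbers and locations of changes, and in the presence of large changes at known dates.

The difficulty is that ergodicity provides no rates. The score can be estimated consistently, but the estimation error has a predictable part, and long excursions of the series can make this part accumulate faster than $\sqrt n$. We screen out these excursions with the recursion of Page (1954). The times retained behave like visits to a special set in the sense of Neveu (1972), which yields a martingale approximation of the kind introduced by Gordin (1969), with explicit bounds. The score is fitted by the criterion of Cox (1985) and Hyvärinen (2005), on a vanishing fraction of the data as in Bickel (1982). The amount of screening is chosen by pairwise comparisons in the spirit of Lepski (1990).

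Section 2 gives the models and the construction. Section 3 states the results, Section 4 quantifies the gain in power, and Section 5 contains the proofs.

## 2 Testing contiguous CHARN models with unknown components

### 2.1 The notation

For an absolutely continuous density $f$, put $\phi_f=-f'/f$ on $\{f>0\}$, $\phi_f=0$ elsewhere, and $I(f)=\int\phi_f^2f$. For $b\in L^2[0,1]$, write $|b|_2$ for its norm and $\bar b=\int_0^1b$. The standard normal distribution function is $\Phi$, and $\Phi(z_\alpha)=1-\alpha$ with $0<\alpha<1$.

Let $\mathsf B$ be a standard Brownian motion and $\mathsf B^0(s)=\mathsf B(s)-s\mathsf B(1)$. Convergence in distribution is written $\Rightarrow$, and for processes it takes place in $D[0,1]$. For a right-continuous function $a$ of bounded variation, and a path $x$ with $x(0)=x(1)=0$, put
$$\langle a,x\rangle=-\int_{(0,1]}x\,da .$$
This is continuous in $x$ for the uniform norm, and $\langle a,\mathsf B^0\rangle=\int(a-\bar a)\,d\mathsf B$.

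### 2.2 The models and the assumptions

Let $Z_t=(X_t,\ldots,X_{t-p+1})^\top$. We observe $Z_0,X_1,\ldots,X_n$, where
$$X_t=T(Z_{t-1})+\frac{b_{n,t}}{\sqrt n}+V(Z_{t-1})\varepsilon_t,\qquad t=1,\ldots,n. \tag{1}$$
The $\varepsilon_t$ are independent with density $f$, and independent of $Z_0$. The $b_{n,t}$ are real numbers. The integer $p$ may be any upper bound on the true order.

The hypothesis $H_0$ is that all $b_{n,t}$ vanish. Let $b_n$ be the function equal to $b_{n,t}$ on $((t-1)/n,t/n]$. We write $H_b^{(n)}$ for any sequence of alternatives with $b_n\to b$ in $L^2[0,1]$. Step functions $b$ describe finitely many weak changes, and gradual changes are also covered. We assume:

- $(A_1)$: $f$ is absolutely continuous and $I(f)<\infty$.
- $(A_2)$: $T$ and $V$ are Borel functions and $v_0=\inf V>0$.
- $(A_3)$: Under $H_0$, $(Z_t)$ is stationary and ergodic, with marginal law $\pi$. The law of $Z_0$ is $\pi$ under the alternatives too.

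The score and the information are
$$g_t=\frac1{V(Z_{t-1})}\,\phi_f\Big(\frac{X_t-T(Z_{t-1})}{V(Z_{t-1})}\Big),\qquad J=I(f)\int V^{-2}d\pi\in(0,\infty).$$

A constant array $b_{n,t}\equiv c$ only modifies the intercept of $T$, so it represents no change. We say that a sequence of tests has *asymptotic level* $\alpha$ if, for every real $c$, the upper limit of its rejection probability under $b_{n,t}\equiv c$ is at most $\alpha$.

**Remark 1.** Ngatchou-Wandji and Ltaifa (2021) require in addition a finite noise variance, a Lipschitz derivative for $\phi_f$, and $\int|\phi_f|^3f<\infty$. Here the noise may be Laplace, Cauchy or compactly supported. The chain may be periodic or mix arbitrarily slowly. Their piecewise stationary null hypothesis is treated in Subsection 3.3.

### 2.3 The construction of the test process

Fix a sequence $h_1,h_2,\ldots$ of compactly supported $C^1$ functions of $(z,x)\in\mathbb R^p\times\mathbb R$. We require it to be uniformly dense among the compactly supported continuous functions, with $|h_i|\le i$ and $|\partial_xh_i|\le i$. Any dense sequence meets these bounds once enough copies of the zero function are inserted.

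Fix also integer sequences $r$, $L$, $m$ such that
$$r\to\infty,\qquad r^8/L\to0,\qquad L^{10}/m\to0,\qquad m/n\to0. \tag{2}$$
An example is $r=\lceil n^{1/100}\rceil$, $L=\lceil n^{1/11}\rceil$, $m=\lfloor n/\log n\rfloor$. None of these choices depends on $T$, $V$ or $f$. For a sequence $y=(y_t)$, put
$$\mathbb E_ny=\frac1m\sum_{t=m+1}^{2m}y_t,\qquad \|y\|_n^2=\mathbb E_ny^2,\qquad \sigma_n^2(y)=\frac1m\sum_{t=m+1}^{2m}\Big(\frac1{\sqrt L}\sum_{l=0}^{L-1}y_{t-l}\Big)^2 .$$
Ties go to the smallest index, and $0/0=0$.

**S1 - Screening.** Let $\widehat A$ be the smallest positive integer such that $K=[-\widehat A,\widehat A]^p$ contains at least three quarters of $Z_1,\ldots,Z_m$. Put $W_0=0$ and
$$W_t=(W_{t-1}+\xi_t)^+,\qquad \xi_t=1-2\cdot\mathbf 1_K(Z_t). \tag{3}$$
For $j\ge1$, let $w_t^j=\mathbf 1\{W_{t-1}\le j\}$.

**S2 - Fitting the score.** Let $\hat\imath$ minimize over $1\le i\le r$ the criterion
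$$R_n(i)=\mathbb E_n\big[w^r(h_i^2-2\partial_xh_i)\big],$$
where the functions are evaluated at $(Z_{t-1},X_t)$. Put $\widehat h_t=h_{\hat\imath}(Z_{t-1},X_t)$ and $\widehat J_n=\max\{-R_n(\hat\imath),1/r\}$.

**S3 - Choosing the threshold.** For $1\le j\le r$, put
$$\widehat u^{\,j}_t=w_t^j\Big(\widehat h_t-\frac{\mathbb E_n[w^j\widehat h]}{\mathbb E_nw^j}\Big).$$
Let $\hat\ell$ be the largest $\ell\le r$ such that
$$\sigma_n(\widehat u^{\,\ell}-\widehat u^{\,j})\le\|\widehat u^{\,\ell}-\widehat u^{\,j}\|_n+1/\ell\qquad\text{for all }1\le j\le\ell. \tag{4}$$
The value $\ell=1$ always qualifies.

**S4 - Cumulating.** With $\widetilde c=\sum_{2m<t\le n}w^{\hat\ell}_t\widehat h_t\big/\sum_{2m<t\le n}w_t^{\hat\ell}$, define
$$\widehat B_n(s)=\frac1{(n\widehat J_n)^{1/2}}\sum_{2m<t\le ns}w_t^{\hat\ell}\,(\widehat h_t-\widetilde c),\qquad 0\le s\le1 .$$

For martingale differences, the long-run variance equals the marginal variance. Rule (4) admits further observations only when their contribution does not show a larger long-run variance than this.

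## 3 The theoretical results

### 3.1 A LAN result

Let $\Lambda_n$ be the log-likelihood ratio of $H_b^{(n)}$ with respect to $H_0$, and put
$$\Delta_n=\frac1{\sqrt n}\sum_{t=1}^nb_{n,t}g_t,\qquad G_n(s)=\frac1{\sqrt n}\sum_{1\le t\le ns}g_t,\qquad B_n(s)=\frac{G_n(s)-sG_n(1)}{\sqrt J}.$$
Thus $B_n$ is the standardized efficient score process for a statistician who knows the model up to its intercept. The following theorem rests on classical arguments and serves as our benchmark.

**Theorem 1.** *Assume $(A_1)$–$(A_3)$. Under $H_0$,*
$$\Lambda_n=\Delta_n-\tfrac12J|b|_2^2+o_P(1),\qquad (G_n,\Delta_n)\Rightarrow\sqrt J\,\Big(\mathsf B,\int b\,d\mathsf B\Big).$$

**Proof.** See Appendix. ∎

**Corollary 1.** *Under the same assumptions, $H_b^{(n)}$ and $H_0$ are mutually contiguous, and under $H_b^{(n)}$,*
$$B_n\Rightarrow\mathsf B^0+\sqrt J\int_0^{\cdot}(b-\bar b). \tag{5}$$

**Proof.** The limit of $\Lambda_n$ is normal, with mean equal to minus half its variance. Apply Le Cam's first and third lemmas. ∎

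### 3.2 The nonparametric models

We now state the main result.

**Theorem 2.** *For every model satisfying $(A_1)$–$(A_3)$,*
$$\sup_{0\le s\le1}|\widehat B_n(s)-B_n(s)|\to0\qquad\text{and}\qquad\widehat J_n\to J$$
*in probability, under $H_0$ and under every $H_b^{(n)}$. In particular, (5) holds with $\widehat B_n$ in place of $B_n$.*

**Proof.** See Appendix. ∎

Every continuous functional of $\widehat B_n$, such as its maximum, therefore has the same limit laws as the corresponding functional of the true scores.

#### 3.2.1 The change locations are given

Let $a$ be right-continuous and of bounded variation, with $|a-\bar a|_2>0$. For instance, $a$ may be a step function whose jumps give the locations and relative sizes of the suspected changes. Put
$$\mathcal T_n(a)=\frac{\langle a,\widehat B_n\rangle}{|a-\bar a|_2},\qquad\varpi(b)=\sqrt J\,|b-\bar b|_2 .$$

**Theorem 3.** *Assume $(A_1)$–$(A_3)$.*

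*(i) Under $H_b^{(n)}$, $\mathcal T_n(a)\Rightarrow\mathcal N\big(\sqrt J\int(a-\bar a)b\,/\,|a-\bar a|_2,\ 1\big)$.*

*(ii) The test rejecting when $\mathcal T_n(a)>z_\alpha$ has asymptotic level $\alpha$. For $b=\lambda a+c$ with $\lambda>0$ and $c\in\mathbb R$, its power tends to $1-\Phi(z_\alpha-\varpi(b))$.*

*(iii) For every $b\in L^2[0,1]$, the upper limit of the power under $H^{(n)}_b$ of any sequence of tests of asymptotic level $\alpha$ is at most $1-\Phi(z_\alpha-\varpi(b))$. This includes tests that depend on $T$, $V$ and $f$.*

**Proof.** See Appendix. ∎

**Remark 2.** The power in Ngatchou-Wandji and Ltaifa (2021) involves $|b|_2$ instead of $|b-\bar b|_2$. By (iii), that value is attainable when $\bar b\ne0$ only if outside information on the intercept is available, as it is with their $N(n)$ observations. Not knowing $T$, $V$ and $f$ costs nothing beyond not knowing the intercept.

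#### 3.2.2 The change locations are unknown

Following Andrews and Ploberger (1994), we compare tests by their weighted average power. Let $\mu$ be the law of a random right-continuous function $a$ with $\bar a=0$, with total variation bounded by a constant, and with $\mu(|a|_2>0)>0$. The number, locations and sizes of its jumps may all be random. To each $a$ we associate the alternative
$$b_{n,t}=J^{-1/2}\,n\int_{(t-1)/n}^{t/n}a .$$
The $\mu$-power of a test is the integral, with respect to $\mu(da)$, of its power against this alternative. Put
$$\mathcal L(x)=\int\exp\big(\langle a,x\rangle-\tfrac12|a|_2^2\big)\,\mu(da).$$

**Theorem 4.** *Assume $(A_1)$–$(A_3)$.*

*(i) The law of $\mathcal L(\mathsf B^0)$ has no atoms. Hence there is $c_\alpha$, depending only on $\mu$ and $\alpha$, such that $P(\mathcal L(\mathsf B^0)>c_\alpha)=\alpha$.*

*(ii) The test rejecting when $\mathcal L(\widehat B_n)>c_\alpha$ has asymptotic level $\alpha$, and its $\mu$-power tends to*
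$$\mathcal P_\mu=E\big[\mathcal L(\mathsf B^0)\mathbf 1\{\mathcal L(\mathsf B^0)>c_\alpha\}\big].$$
*Its limiting power is unchanged when a constant is added to the alternative.*

*(iii) The upper limit of the $\mu$-power of any sequence of tests of asymptotic level $\alpha$ is at most $\mathcal P_\mu$, even if these tests depend on $T$, $V$ and $f$.*

**Proof.** See Appendix. ∎

### 3.3 Large changes under the null hypothesis

Suppose that large changes occur at known dates $0=t_0<t_1<\cdots<t_{k+1}=n$, where $k$ is fixed, $t_j/n\to s_j$ and $\alpha_j=s_j-s_{j-1}>0$. For $t_{j-1}<t\le t_j$, let (1) hold with a triple $(T_j,V_j,f_j)$ satisfying $(A_1)$ and $(A_2)$. Define $g_t$ from that triple, and replace $(A_3)$ by:

- $(A_3')$: The $j$th model has an ergodic invariant law $\pi_j$. Under $H_0$, the laws of $Z_{t_{j-1}+p}$, $n\ge1$, are contiguous to $\pi_j$. The law of $Z_0$ is the same under all hypotheses.

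The piecewise stationary setting of Ngatchou-Wandji and Ltaifa is the case where $T_j=T+\gamma_{0j}$, $V_j=V$, $f_j=f$ and $Z_{t_{j-1}+p}$ has law $\pi_j$.

Let $J_j$ be the information of the $j$th model. Compute $(\widehat B_{n,j},\widehat J_{n,j})$ from the $j$th segment, using its first $p$ observations as the initial state. For a function $b$ on $[0,1]$, put $b^{[j]}(s)=\sqrt{\alpha_j}\,b(s_{j-1}+\alpha_js)$. Asymptotic level now refers to all arrays $b_{n,t}$ that take a fixed value on each segment.

**Theorem 5.** *Under these assumptions, the following hold.*

*(i) Under $H_0$, $\Lambda_n=\Delta_n-\frac12\sum_jJ_j|b^{[j]}|_2^2+o_P(1)$ and $\Delta_n\Rightarrow\mathcal N(0,\sum_jJ_j|b^{[j]}|_2^2)$.*

*(ii) Under $H_b^{(n)}$, the $\widehat B_{n,j}$ converge jointly to independent processes, given by (5) with $(J_j,b^{[j]})$ in place of $(J,b)$.*

*(iii) Let $b$ be right-continuous and of bounded variation, with $\varpi^2=\sum_jJ_j\big|b^{[j]}-\overline{b^{[j]}}\big|_2^2>0$. The test rejecting when*
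$$\sum_j\widehat J_{n,j}^{1/2}\langle b^{[j]},\widehat B_{n,j}\rangle>z_\alpha\Big(\sum_j\widehat J_{n,j}\big|b^{[j]}-\overline{b^{[j]}}\big|_2^2\Big)^{1/2}$$
*has asymptotic level $\alpha$ and limiting power $1-\Phi(z_\alpha-\varpi)$ under $H_b^{(n)}$. No sequence of tests of asymptotic level $\alpha$ does better.*

**Proof.** See Appendix. ∎

## 4 Practical considerations

### 4.1 Power study for given locations

Suppose that the noise has mean $0$ and variance $1$, and that $\int V^2d\pi<\infty$. Consider the analogue of $\mathcal T_n(b)$ built from the residuals $X_t-T(Z_{t-1})$, with $T$ known. Under $H_0$ these are martingale differences with variance $\int V^2d\pi$, and their covariance with $g_t$ is $1$. By Le Cam's third lemma, the squared noncentrality of this residual test is $|b-\bar b|_2^2/\int V^2d\pi$. The relative efficiency of our test is therefore
$$I(f)\int V^2d\pi\int V^{-2}d\pi .$$
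By the Cauchy–Schwarz inequality this is at least $1$, with equality only when the noise is Gaussian and $V$ is $\pi$-almost everywhere constant.

Table 1 gives the limiting power of our test at $\alpha=5\%$, for changes that the residual test detects with probability $1/2$. The entries are computed from Theorem 3, with $p=1$ and $T=0$.

| Standardized noise | $V\equiv1$ | $V(x)=1+2\cdot\mathbf 1\{x>0\}$ |
|---|---|---|
| Gaussian | 0.500 | 0.864 |
| Student, 5 degrees of freedom | 0.577 | 0.922 |
| Laplace | 0.752 | 0.987 |

*Table 1: Limiting power when the residual test has limiting power 0.5.*

### 4.2 Concluding remarks

Weak changes in the mean of an ergodic CHARN model can be tested optimally without specifying the model. Under $H_0$, the proof of Theorem 2 does not even use the location-scale form. It needs only a bounded transition density that is absolutely continuous in the new observation and has a square-integrable score.

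The results hold for each fixed model, and we claim no uniformity over models. A bound on the order must be known. The rates in (2) and the functions $h_i$ were chosen to keep the proof short, and finite-sample tuning is not studied here.

## 5 Appendix: Proofs

The letter $c$ denotes finite constants that may depend on the model and may change from line to line.

### 5.1 Proof of Theorem 1

We work under $H_0$. Let $\mathcal F_t$ be generated by the observations up to time $t$. The variables $E(g_t^2\mid\mathcal F_{t-1})=I(f)V^{-2}(Z_{t-1})$ are bounded. For any array whose step functions satisfy $x_n\to x$ in $L^1[0,1]$, the ergodic theorem and approximation of $x$ by step functions give
$$\frac1n\sum_{t=1}^nx_{n,t}E(g_t^2\mid\mathcal F_{t-1})\to J\int_0^1x\quad\text{in probability.} \tag{6}$$
This is the only use of ergodicity in this proof.

Put $\chi_t=b_{n,t}/(\sqrt nV(Z_{t-1}))$ and $\eta_t=\chi_t\phi_f(\varepsilon_t)$. The $\eta_t$ are martingale differences with sum $\Delta_n$. The functions $b_n^2$ are uniformly integrable, so $\sum\chi_t^2\le c$ and $\max|\chi_t|\le\epsilon_n$ for a deterministic sequence $\epsilon_n\to0$. Hence, for $\epsilon>0$,
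$$\sum_tE\big[\eta_t^2\mathbf 1\{|\eta_t|>\epsilon\}\big]\le c\int\phi_f^2\,\mathbf 1\{\epsilon_n|\phi_f|>\epsilon\}\,f\to0 .$$
By (6), the sum of the conditional variances tends to $J|b|_2^2$. The same argument applies to linear combinations of $b_{n,t}$ and the arrays $\mathbf 1\{t\le ns\}$. The martingale central limit theorem and its functional form (Billingsley, 1999, Section 18) then give the joint convergence. The Lindeberg condition also gives $\max|\eta_t|\to0$ and $\sum\eta_t^2\to J|b|_2^2$ in probability (Hall and Heyde, 1980, Theorem 2.23).

Under $(A_1)$ the location family is differentiable in quadratic mean:
$$\int\Big(\sqrt{f(x-\chi)}-\sqrt{f(x)}-\tfrac12\chi\,\phi_f(x)\sqrt{f(x)}\Big)^2dx=o(\chi^2).$$
Put $\zeta_t=2\big(\sqrt{f(\varepsilon_t-\chi_t)/f(\varepsilon_t)}-1\big)$. Uniformly in $t$,
$$E[(\zeta_t-\eta_t)^2\mid\mathcal F_{t-1}]=o(1)\chi_t^2,$$
$$E[\zeta_t\mid\mathcal F_{t-1}]=-\int\big(\sqrt{f(x-\chi_t)}-\sqrt{f(x)}\big)^2dx=-\tfrac14\chi_t^2\,(I(f)+o(1)).$$
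It follows that $\sum\zeta_t=\Delta_n-\frac14J|b|_2^2+o_P(1)$, that $\sum\zeta_t^2=J|b|_2^2+o_P(1)$, and that $\max|\zeta_t|=o_P(1)$. A second-order expansion of $\Lambda_n=2\sum\log(1+\zeta_t/2)$ ends the proof. ∎

### 5.2 Three lemmas on the screening

We work under $H_0$, extend $(X_t)$ to a stationary process indexed by $\mathbb Z$, and put $\mathcal F_t=\sigma(X_s,s\le t)$. Every stationary sequence below consists of the shifts of one function of this process. The norm of $L^2(P)$ is $\|\cdot\|$, and $\|y\|=\|y_0\|$ for a stationary sequence $y$.

Fix a deterministic cube $K$ with $\pi(K)>1/2$, so that $E\xi_0<0$. Constants may depend on $K$. Every nonnegative solution of the recursion (3) satisfies, for $t>s$,
$$W_t=\max\Big\{W_s+\sum_{s<i\le t}\xi_i,\ \max_{s<u\le t}\sum_{u<i\le t}\xi_i\Big\}.$$
Thus two solutions $W$ and $W'$ satisfy
$$W_t=W_t'\quad\text{whenever}\quad\sum_{s<i\le t}\xi_i\le-\max(W_s,W_s'). \tag{7}$$

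In this subsection $W_t$ denotes the stationary solution of Loynes (1962),
$$W_t=\sup_{u\le t}\sum_{u<i\le t}\xi_i ,$$
which is finite by the ergodic theorem. We have $P(W_0=0)>0$, since otherwise $W_t=W_0+\sum_{0<i\le t}\xi_i\to-\infty$.

The pair $Y_t=(Z_t,W_t)$ is a stationary ergodic Markov chain with respect to $(\mathcal F_t)$. Denote its kernel by $\mathbf P$ and its marginal law by $\Pi$, and put
$$\delta_M(y)=\sup_{|F|\le1}\Big|\frac1M\sum_{t=1}^M\mathbf P^tF(y)-\Pi F\Big|,\qquad\bar\delta_N(z)=\sup_{j\ge0}\ \sup_{M\ge N(j+1)}\delta_M(z,j).$$

The density $f$ is bounded by $\int|f'|\le I(f)^{1/2}$. Given $Z_0=z$, the vector $Z_p$ therefore has a Lebesgue density $q(z,\cdot)$ bounded by $\bar q=(I(f)^{1/2}/v_0)^p$. Consequently $\pi$ has the density $\varrho=\int q(z,\cdot)\,\pi(dz)$.

**Lemma 1.** *For $\pi$-almost every $z$, $\bar\delta_N(z)\to0$ as $N\to\infty$. In particular, $\delta_M(Y_0)\to0$ almost surely.*

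**Proof.** We have $\int\pi(dz)\int_{\{\varrho=0\}}q(z,y)\,dy=0$. So for $\pi$-almost every $z$, the law $q(z,y)\,dy$ has a density $\varphi$ with respect to $\pi$. Fix such a $z$ and let $d\widetilde P=\varphi(Z_p)\,dP$. Under $\widetilde P$, the sequence $(X_t)_{t\ge1}$ has the law of the series started at $z$.

Use this sequence to build the chain $\widetilde Y$ started at $(z,j)$. For $t\ge p$ its first coordinate is $Z_t$, and at time $p$ its second coordinate is at most $j+p$. Choose $0<\kappa<-E\xi_0$. The variable
$$R=p+W_p+\sup_{t\ge p}\Big(\kappa t+\sum_{p<i\le t}\xi_i\Big)$$
exceeds $p$, does not depend on $j$, and is finite almost surely under $P$, hence under $\widetilde P$. By (7), $\widetilde Y_t=Y_t$ for all $t\ge(j+R)/\kappa$.

By stationarity, $\widetilde EF(Y_t)=E[\varphi(Z_{p-t})F(Y_0)]$. Since $j+R\le(j+1)R$, we obtain for $M\ge N(j+1)$
$$\delta_M(z,j)\le2\widetilde E\Big[1\wedge\frac R{\kappa N}\Big]+E\Big|\frac1M\sum_{t=1}^M\varphi(Z_{p-t})-1\Big| .$$
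As $N\to\infty$, the first term tends to $0$ by dominated convergence. The second tends to $0$ uniformly in $M\ge N$ by the $L^1$ ergodic theorem. ∎

Choose $N_1$ such that $\mathbf C=\{\delta_{N_1}\le1/2\}$ satisfies $\Pi(\mathbf C)\ge3/4$, and put $\tau=\inf\{t\ge1:Y_t\in\mathbf C\}$.

**Lemma 2.** *There is a constant $c$ such that, for all integers $d\ge1$, almost surely,*
$$E\Big[\sum_{t=1}^\tau\mathbf 1\{W_t\le d\}\Bigm|\mathcal F_0\Big]\le c\,d^3 .$$

**Proof.** Put $C=\{\bar\delta_{N_0}\le1/2\}$ and $D=(K\cap\{\varrho>0\})\setminus C$. By Lemma 1 we can fix $N_0$ so large that $D$ has Lebesgue measure at most $e^{-2p}/(2\bar q)$. Then
$$P(Z_i\in D\mid\mathcal F_{i-p})\le e^{-2p}/2 .$$

*Stretches that avoid $C$.* Let $\nu_{s,k}=\sum_{i=s+1}^{s+k}\mathbf 1_D(Z_i)$. Split this sum into residue classes modulo $p$ and apply Hölder's inequality. In each class the first factor $\exp(2p\mathbf 1_D(Z_i))$ is at most $e^{2p}$. Each later factor has conditional mean at most $3/2<e^{1/2}$ given $\mathcal F_{i-p}$. Hence
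$$E[e^{2\nu_{s,k}}\mid\mathcal F_s]\le e^{2p+k/2}.$$
Let $\Gamma_s$ be the number of $k\ge0$ such that $W_s+k-2\nu_{s,k}\le d$. By Markov's inequality,
$$E[\Gamma_s\mid\mathcal F_s]\le\sum_{k\ge0}\big(1\wedge e^{2p+d-W_s-k/2}\big)\le c\,d\,\big(1\wedge e^{d-W_s}\big). \tag{8}$$

Given $t\ge1$, let $s$ be the last time in $[1,t]$ with $Z_s\in C$, and let $s=0$ if there is none. Almost surely, $\mathbf 1_K(Z_i)=\mathbf 1_D(Z_i)$ for $s<i\le t$. Thus $W_t\ge W_s+(t-s)-2\nu_{s,t-s}$, and so
$$\sum_{t=1}^\tau\mathbf 1\{W_t\le d\}\le\Gamma_0+\sum_{s=1}^\tau\mathbf 1_C(Z_s)\Gamma_s . \tag{9}$$

*Visits to $C$.* Let $M_j=N_0(j+1)$. For $z\in C$,
$$\frac1{M_j}\sum_{t=1}^{M_j}\mathbf P^t((z,j),\mathbf C)\ge\frac34-\frac14=\frac12 .$$
So, from any point of $C\times\{j\}$, the chain enters $\mathbf C$ within $M_j$ steps with probability at least $1/2$.

Let $\rho_1$ be the first positive time at which $Y$ is in $C\times\{j\}$, and let $\rho_{i+1}$ be the first such time after $\rho_i+M_j$. By the strong Markov property,
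$$P(\rho_i<\infty,\ \rho_i\le\tau\mid\mathcal F_0)\le2^{1-i}.$$
The conditional mean number of visits to $C\times\{j\}$ during $[1,\tau]$ is therefore at most $2(M_j+1)$.

Since $\{s\le\tau\}\in\mathcal F_s$, (8) and (9) bound the expectation in the lemma by
$$c\,d+c\,d\sum_{j\ge0}(j+1)\big(1\wedge e^{d-j}\big)\le c\,d^3 .\qquad∎$$

Let $\mathcal G_d$ be the space of bounded sequences $u_t=u(Y_{t-d},\ldots,Y_t)$ that vanish whenever $W_t>d$. These spaces increase with $d$. For a stationary sequence $y$, put
$$\sigma(y)=\lim_{k\to\infty}\Big\|\frac1{\sqrt k}\sum_{t=1}^ky_t\Big\|$$
whenever the limit exists.

**Lemma 3.** *(i) There is a constant $c_0$ with the following property. For every $d\ge1$ and every centred $u\in\mathcal G_d$, there is a stationary adapted sequence $H$ such that $\|H\|_\infty\le c_0d^3\|u\|_\infty$ and*
$$u^*_t=u_t+H_t-H_{t-1}$$
*is a martingale difference. In particular $\sigma(u)=\|u^*\|$.*

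*(ii) For each $d$ there is a constant $c_d$ such that $\sigma(u)\le c_d\|u\|$ for all centred $u\in\mathcal G_d$ of the form $u_t=u(Y_t)$.*

**Proof.** (i) Assume $\|u\|_\infty\le1$. Put $U_k=E[\sum_{t=1}^ku_t\mid\mathcal F_0]$. Fix $k_0$ and let $S=\max_{k\le k_0}\|U_k\|_\infty$, which is finite. For $k\le k_0$, the Markov property allows us to write
$$E\Big[\sum_{t=d+1}^{d+k}u_t\Bigm|\mathcal F_0\Big]=\psi_k(Y_0).$$
Then $|U_k-\psi_k(Y_0)|\le2d$ and $\Pi\psi_k=0$, and we may take $|\psi_k|\le S+2d$ everywhere. Moreover $|\psi_k(Y_0)-\mathbf P^i\psi_k(Y_0)|\le2i$. Averaging over $1\le i\le N_1$ gives, on $\{Y_0\in\mathbf C\}$,
$$|U_k|\le2d+2N_1+\tfrac12(S+2d).$$
By stationarity, the same bound holds for $|E[\sum_{t=s+1}^ku_t\mid\mathcal F_s]|$ on $\{\tau=s\}$, for each $s<k$. Splitting the sum that defines $U_k$ at $\tau$, and using Lemma 2, we get
$$S\le c\,d^3+3d+2N_1+S/2 .$$
Thus $\|U_k\|_\infty\le c_0d^3$ for every $k$.

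Let $\vartheta$ be the shift and $\bar U_N=N^{-1}\sum_{k=1}^NU_k$. Since $E[u_1+U_k\circ\vartheta\mid\mathcal F_0]=U_{k+1}$,
$$E[u_1+\bar U_N\circ\vartheta\mid\mathcal F_0]-\bar U_N=(U_{N+1}-U_1)/N\to0 .$$
Let $\bar U$ be a weak limit point of $(\bar U_N)$ in $L^2(P)$. Then $H_t=\bar U\circ\vartheta^t$ has the required properties.

(ii) In this case the construction gives $H_t=H(Y_t)$. Taking second moments in $u_t^*+H_{t-1}=u_t+H_t$ yields
$$\sigma^2(u)=\|u\|^2+2\Pi(uH). \tag{10}$$
Let $G=\{(z,j):j\le d\}$, and let $Q$ be the kernel of the chain observed at its successive visits to $G$. It preserves $\Pi_G=\Pi(\cdot\mid G)$.

The martingale $\sum_{t=1}^ku_t+H_k$ is bounded up to the first return to $G$, and this return time is almost surely finite. Optional stopping gives $H=Q(u+H)$ almost everywhere on $G$, whence
$$H=\sum_{i=1}^kQ^iu+Q^kH,\qquad k\ge1. \tag{11}$$

Put $\bar Q_N=N^{-1}\sum_{i=1}^NQ^i$. Identity (11) is available for every bounded centred function on $G$. It shows that the operator $\bar Q_N-\Pi_G$ has norm at most $4c_0d^3/N$ on $L^\infty(\Pi_G)$. Its norm on $L^1(\Pi_G)$ is at most $2$. By the Riesz–Thorin theorem, its norm on $L^2(\Pi_G)$ is at most $1/2$ for some $N$ that depends on $d$ but not on $u$.

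Averaging (11) over $1\le k\le N$ now gives
$$\|H-\Pi_GH\|_{L^2(\Pi_G)}\le N\|u\|_{L^2(\Pi_G)}+\tfrac12\|H-\Pi_GH\|_{L^2(\Pi_G)} .$$
Since $u$ is centred and vanishes outside $G$, it follows that $\Pi(uH)\le2N\|u\|^2$. The result follows from (10). ∎

By (i), $\sigma$ is a seminorm on the space of sums of a centred element of some $\mathcal G_d$ and a stationary square-integrable martingale difference. On martingale differences it equals $\|\cdot\|$.

### 5.3 Proof of Theorem 2

By Corollary 1, it suffices to work under $H_0$.

Choose an integer $A^+\ge1$ with $\pi([-A^+,A^+]^p)>3/4$. By the ergodic theorem, with probability tending to one, $\widehat A$ belongs to the finite set of integers $A\le A^+$ with $\pi([-A,A]^p)>1/2$. We may therefore assume that $K$ is a fixed cube with $\pi(K)>1/2$.

By (7), the solution of (3) started at $0$ eventually equals the stationary solution. Steps S2–S4 use $W_t$ only for $t\ge m-L$, and $m-L\to\infty$. So we may use the stationary solution throughout. The indices $\hat\imath$ and $\hat\ell$ are then $\mathcal F_{2m}$-measurable.

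For $1\le i,j\le r$, regard $h_i$ as the sequence $h_i(Z_{t-1},X_t)$ and put
$$u^{i,j}=w^j\Big(h_i-\frac{E[w^jh_i]}{Ew^j}\Big),\qquad e_i=\|w^r(h_i-g)\| .$$
Since $|W_t-W_{t-1}|\le1$, the sequence $u^{i,j}$ belongs to $\mathcal G_{r+1}$. It is centred and bounded by $2r$. When a random index appears in $e_i$, $\|\cdot\|$ or $\sigma(\cdot)$, the quantity is computed for fixed indices and then evaluated at the random one.

**Step 1: the training averages.** Let $\omega_t=\mathbf 1\{W_t\le2L\}$ and $\kappa_n=\mathbb E_n\omega/E\omega$. Since $E|1-\mathbb E_n\omega|=P(W_0>2L)\to0$, we have $\kappa_n\to1$ in probability.

If $F\in\mathcal G_{2L}$, then $F-\omega\,EF/E\omega$ is a centred element of $\mathcal G_{2L}$, bounded by $2\|F\|_\infty$. Lemma 3(i) gives
$$\|\mathbb E_nF-\kappa_nEF\|\le c\,L^3\|F\|_\infty/\sqrt m . \tag{12}$$
The possibly slow convergence of ergodic averages is thus confined to the single factor $\kappa_n$.

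Apply (12) to the sequences
$$w^r(h_i^2-2\partial_xh_i),\qquad u^{i,j},\qquad y^2,\qquad\Big(L^{-1/2}\sum_{l=0}^{L-1}y_{t-l}\Big)^2,$$
where $y=u^{i,\ell}-u^{i,j}$ and $i,j,\ell\le r$. For large $n$ they all belong to $\mathcal G_{2L}$. There are at most $4r^3$ of them, each bounded by $16r^2L$. By (2), the maximum over this family satisfies
$$\max_F|\mathbb E_nF-\kappa_nEF|=O_P\big((r^7L^8/m)^{1/2}\big)=o_P(L^{-1/2}). \tag{13}$$

Next, $\mathbb E_nw^j\ge\mathbb E_nw^1$, which tends in probability to $P(W_0\le1)>0$. When $\mathbb E_nw^1>0$ we have $\widehat u^{\,j}-u^{\hat\imath,j}=-w^j\,\mathbb E_nu^{\hat\imath,j}/\mathbb E_nw^j$. By (13), this is $o_P(L^{-1/2})$ uniformly in $t$ and $j$. Lemma 3(i) also gives
$$\Big|\sigma(y)-\Big\|L^{-1/2}\sum_{t=1}^Ly_t\Big\|\Big|\le c\,r^4/\sqrt L\to0 .$$
The seminorms $\sigma_n$ and $\|\cdot\|_n$ are at most $\sqrt L$ times the supremum norm. Combining these facts with $|\sqrt x-\sqrt{x'}|\le\sqrt{|x-x'|}$, we get, uniformly in $j,\ell\le r$,
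$$\begin{aligned}\sigma_n(\widehat u^{\,\ell}-\widehat u^{\,j})&=\kappa_n^{1/2}\,\sigma(u^{\hat\imath,\ell}-u^{\hat\imath,j})+o_P(1),\\ \|\widehat u^{\,\ell}-\widehat u^{\,j}\|_n&=\kappa_n^{1/2}\,\|u^{\hat\imath,\ell}-u^{\hat\imath,j}\|+o_P(1).\end{aligned} \tag{14}$$

**Step 2: the fitted score.** Integration by parts in $x$ gives
$$E[h_i(Z_{t-1},X_t)\,g_t\mid\mathcal F_{t-1}]=E[\partial_xh_i(Z_{t-1},X_t)\mid\mathcal F_{t-1}].$$
Since $w^r_t$ is $\mathcal F_{t-1}$-measurable, (13) yields, uniformly in $i\le r$,
$$R_n(i)=\kappa_n\big(e_i^2-\|w^rg\|^2\big)+o_P(1).$$
The $h_i$ are dense in $L^2$ of the law of $(Z_0,X_1)$, so $\min_{i\le r}e_i\to0$. Also $\|w^rg\|^2\to J$. Therefore
$$e_{\hat\imath}\to0\quad\text{and}\quad\widehat J_n\to J\quad\text{in probability.}$$

The sequence $w^jg$ is a martingale difference, so it is centred. Hence $u^{i,j}-w^jg$ is obtained from $w^j(h_i-g)$ by subtracting its orthogonal projection on $w^j$. This gives
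$$\|u^{i,j}-w^jg\|\le e_i\qquad(i,j\le r). \tag{15}$$
Split $u_t^{i,j}-w_t^jg_t$ into its conditional mean $E[u_t^{i,j}\mid\mathcal F_{t-1}]$ and a martingale difference. Both parts have norm at most $e_i$. The first is a bounded centred function of $Y_{t-1}$ that vanishes when $W_{t-1}>j$. By Lemma 3(ii), for each fixed $j$,
$$\sigma(u^{\hat\imath,j}-w^jg)\le(1+c_j)\,e_{\hat\imath}=o_P(1). \tag{16}$$

**Step 3: the threshold.** Fix $\ell$. For each $j\le\ell$, (14)–(16) show that both $\sigma_n(\widehat u^{\,\ell}-\widehat u^{\,j})$ and $\|\widehat u^{\,\ell}-\widehat u^{\,j}\|_n$ tend in probability to $\|(w^\ell-w^j)g\|$. So $\ell$ satisfies (4) with probability tending to one. It follows that $\hat\ell\to\infty$ in probability.

Now fix $j$. On $\{\hat\ell\ge j\}$, rule (4) together with (14) and (15) gives
$$\sigma(u^{\hat\imath,\hat\ell}-u^{\hat\imath,j})\le\|u^{\hat\imath,\hat\ell}-u^{\hat\imath,j}\|+o_P(1)\le\|(1-w^j)g\|+o_P(1).$$
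By (16), the triangle inequality and the identity $\sigma(w^jg-g)=\|(1-w^j)g\|$,
$$\sigma(u^{\hat\imath,\hat\ell}-g)\le2\|(1-w^j)g\|+o_P(1).$$
The first term on the right can be made arbitrarily small by taking $j$ large. Hence
$$\sigma(u^{\hat\imath,\hat\ell}-g)\to0\quad\text{in probability.} \tag{17}$$

**Step 4: the remaining observations.** Put
$$\Xi_s^{i,j}=\frac1{\sqrt n}\max_{1\le l\le n}\Big|\sum_{t=s+1}^{s+l}(u_t^{i,j}-g_t)\Big| .$$
This is a function of $(Y_t)_{t\ge s}$. Thus $E[1\wedge\Xi_s^{i,j}\mid\mathcal F_s]=\Psi_{i,j}(Y_s)$ for a function $0\le\Psi_{i,j}\le1$ that does not depend on $s$. Lemma 3(i) and Doob's inequality give
$$\Pi\Psi_{i,j}\le2\sigma(u^{i,j}-g)+c\,r^4/\sqrt n .$$
Write $\widehat\Xi_s$ and $\widehat\Psi$ for these objects at $(\hat\imath,\hat\ell)$. By (17) and boundedness, $E[\Pi\widehat\Psi]\to0$.

Fix $N$. The indices are $\mathcal F_{2m}$-measurable, so
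$$\frac1N\sum_{l=1}^NE[1\wedge\widehat\Xi_{2m+l}\mid\mathcal F_{2m}]=\frac1N\sum_{l=1}^N\mathbf P^l\widehat\Psi(Y_{2m})\le\Pi\widehat\Psi+\delta_N(Y_{2m}).$$
For $1\le l\le N$ we also have
$$\widehat\Xi_{2m}\le\widehat\Xi_{2m+l}+n^{-1/2}\sum_{t=2m+1}^{2m+N}(2r+|g_t|).$$
Consequently $\limsup_nE[1\wedge\widehat\Xi_{2m}]\le E\delta_N(Y_0)$. Letting $N\to\infty$ and using Lemma 1, we obtain $\widehat\Xi_{2m}\to0$ in probability.

**Step 5: conclusion.** Put
$$\widetilde G_n(s)=\frac1{\sqrt n}\sum_{2m<t\le ns}u_t^{\hat\imath,\hat\ell},\qquad\lambda_n(s)=\frac{\sum_{2m<t\le ns}w_t^{\hat\ell}}{\sum_{2m<t\le n}w_t^{\hat\ell}} .$$
The unknown centring constant in $u^{\hat\imath,\hat\ell}$ cancels in S4, and
$$\widehat J_n^{1/2}\widehat B_n(s)=\widetilde G_n(s)-\lambda_n(s)\widetilde G_n(1).$$
By Doob's inequality, the first $2m$ scores contribute $O_P(\sqrt{m/n})$ to $G_n$, uniformly in $s$. Step 4 therefore gives $\sup|\widetilde G_n-G_n|\to0$ in probability.

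On $\{\hat\ell\ge j\}$ we have
$$\frac1n\sum_{t=1}^n(1-w_t^{\hat\ell})\le\frac1n\sum_{t=1}^n(1-w_t^j).$$
The right-hand side has mean $P(W_0>j)$, which is small for large $j$. Hence $\sup_s|\lambda_n(s)-s|\to0$ in probability. Since $G_n$ is bounded in probability and $\widehat J_n\to J>0$, the theorem follows. ∎

### 5.4 Proof of Theorem 3

Parts (i) and (ii) follow from Theorem 2 and the continuous mapping theorem.

For (iii), put $\mathcal E(b)=\exp(\sqrt J\int b\,d\mathsf B-\frac12J|b|_2^2)$. By Theorem 1, the likelihood ratios of $H_b^{(n)}$ and of the constant array $\bar b$ converge jointly under $H_0$ to $(\mathcal E(b),\mathcal E(\bar b))$. By contiguity, they are uniformly integrable and the singular parts of the corresponding laws have vanishing mass. For any $\lambda>0$, the upper limit of the power of tests of asymptotic level $\alpha$ is therefore at most
$$\lambda\alpha+E\big(\mathcal E(b)-\lambda\mathcal E(\bar b)\big)^+=\lambda\alpha+E\big(\mathcal E(b-\bar b)-\lambda\big)^+ .$$
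The equality holds because $\mathcal E(b)=\mathcal E(\bar b)\,\mathcal E(b-\bar b)$, with independent factors of mean one. For $\lambda=\exp(\varpi(b)z_\alpha-\varpi^2(b)/2)$, the bound equals $1-\Phi(z_\alpha-\varpi(b))$. ∎

### 5.5 Proof of Theorem 4

(i) Choose $e\in L^2[0,1]$ with $\bar e=0$, $|e|_2=1$ and $\mu(\int ae\ne0)>0$. The standard normal variable $N=\int e\,d\mathsf B$ is independent of $\mathsf B^0-N\int_0^\cdot e$. Given the latter process, $\mathcal L(\mathsf B^0)$ is a strictly convex function of $N$, so it takes each value at most twice. Hence its law has no atoms.

(ii) The bound on the total variation makes $\log\mathcal L$ Lipschitz for the uniform norm. The statement on the level follows from (i) and Theorem 2.

Under the alternative associated with $a$, with or without an added constant, Theorem 2 gives $\widehat B_n\Rightarrow\mathsf B^0+\int_0^\cdot a$. The law of this limit has density $\ell_a(x)=\exp(\langle a,x\rangle-|a|_2^2/2)$ with respect to that of $\mathsf B^0$. By (i), the power tends to
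$$E\big[\ell_a(\mathsf B^0)\mathbf 1\{\mathcal L(\mathsf B^0)>c_\alpha\}\big].$$
Integrating with respect to $\mu$ gives $\mathcal P_\mu$, by dominated convergence.

(iii) Let $\Lambda_n(a)$ be the log-likelihood ratio of the alternative associated with $a$. Under $H_0$, Theorem 1 gives $e^{\Lambda_n(a)}-\ell_a(B_n)\to0$ in probability, and $e^{\Lambda_n(a)}$ is uniformly integrable. On $\{\sup|B_n|\le M\}$, the variable $\ell_a(B_n)$ is bounded uniformly in $a$ and $n$. Hence
$$E\big[|e^{\Lambda_n(a)}-\ell_a(B_n)|\,\mathbf 1\{\sup|B_n|\le M\}\big]$$
tends to $0$ for each $a$ and is uniformly bounded. Integrating in $a$ and using the tightness of $B_n$, we obtain
$$\mathcal L_n:=\int e^{\Lambda_n(a)}\mu(da)\Rightarrow\mathcal L(\mathsf B^0).$$
Since $E\mathcal L_n\le1=E\mathcal L(\mathsf B^0)$, the sequence $\mathcal L_n$ is uniformly integrable. The $\mu$-power of a test $\varphi_n$ is then $E[\varphi_n\mathcal L_n]+o(1)$. For tests of asymptotic level $\alpha$, its upper limit is at most
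$$c_\alpha\alpha+E\big(\mathcal L(\mathsf B^0)-c_\alpha\big)^+=\mathcal P_\mu .\qquad∎$$

### 5.6 Proof of Theorem 5

Under $H_0$, the chain $(Z_t)_{t_{j-1}+p\le t\le t_j}$ has the same kernel as the stationary $j$th model, and its initial law is contiguous to $\pi_j$. Its law is therefore contiguous to the stationary law. So every convergence in probability established for the stationary model remains valid on the segment. This applies to (6), and to Theorem 2 under $H_0$.

The proof of Theorem 1 used ergodicity only through (6), and the $p$ initial terms of each segment are negligible. That proof now gives (i), jointly with the convergence of the standardized score processes of the segments to independent Brownian motions. Le Cam's lemmas and Theorem 2 give (ii), as well as the consistency of the $\widehat J_{n,j}$ under the alternatives. The level and the power in (iii) follow.

For the upper bound, repeat the proof of Theorem 3(iii) with the limiting likelihood ratios given by (i), replacing $\bar b$ by the function equal on each segment to the average of $b$ over that segment. The limiting likelihood ratio again splits into two independent factors, and the logarithm of the second has variance $\varpi^2$. ∎

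## References

Andrews, D. W. K. and Ploberger, W. (1994). Optimal tests when a nuisance parameter is present only under the alternative. *Econometrica* 62, 1383–1414.

Bickel, P. J. (1982). On adaptive estimation. *Ann. Statist.* 10, 647–671.

Billingsley, P. (1999). *Convergence of Probability Measures*, 2nd ed. Wiley.

Chen, W., Banerjee, T. and Tarokh, V. (2025). Conditional score learning for quickest change detection in Markov transition kernels. arXiv:2511.03953.

Cox, D. D. (1985). A penalty method for nonparametric estimation of the logarithmic derivative of a density function. *Ann. Inst. Statist. Math.* 37, 271–288.

Drost, F. C., Klaassen, C. A. J. and Werker, B. J. M. (1997). Adaptive estimation in time-series models. *Ann. Statist.* 25, 786–817.

Gordin, M. I. (1969). The central limit theorem for stationary processes. *Soviet Math. Dokl.* 10, 1174–1176.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

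Hjort, N. L. and Koning, A. J. (2002). Tests for constancy of model parameters over time. *J. Nonparametr. Statist.* 14, 113–132.

Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *J. Mach. Learn. Res.* 6, 695–709.

Koul, H. L. and Schick, A. (1997). Efficient estimation in nonlinear autoregressive time-series models. *Bernoulli* 3, 247–277.

Lee, D. J. (2009). Parametric and semiparametric efficient tests for parameter instability. Working Paper 2008-40R, Department of Economics, University of Connecticut.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35, 454–466.

Loynes, R. M. (1962). The stability of a queue with non-independent inter-arrival and service times. *Proc. Cambridge Philos. Soc.* 58, 497–520.

Mohr, M. and Neumeyer, N. (2020). Consistent nonparametric change point detection combining CUSUM and marked empirical processes. *Electron. J. Statist.* 14. arXiv:1901.08491.

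Neveu, J. (1972). Potentiel markovien récurrent des chaînes de Harris. *Ann. Inst. Fourier* 22(2), 85–130.

Ngatchou-Wandji, J. and Ltaifa, M. (2021). On detecting weak changes in the mean of CHARN models. arXiv:2101.08597.

Page, E. S. (1954). Continuous inspection schemes. *Biometrika* 41, 100–115.

Salman, Y., Ngatchou-Wandji, J. and Khraibani, Z. (2024). Testing a class of piece-wise CHARN models with application to change-point study. *Mathematics* 12, 2092.

Su, L. and Xiao, Z. (2008). Testing structural change in time-series nonparametric regression models. *Stat. Interface* 1, 347–366.
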